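# The Exact Rate of the Stochastic Heavy Ball Method With Approximate Gradients and/or Block Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how fast the stochastic Heavy Ball (SHB) algorithm minimizes a convex function with Lipschitz gradient, when the gradient is estimated from two noisy function values along a random sign vector (SPSA). Existing analyses bound the bias and the variance of this estimate separately, which leads to the rate $T^{-1/4}$. We show that the two interact: the measurement errors spread out the iterates, and this averages away most of the bias. Specifically, for Gaussian errors and any fixed dimension $d\ge2$:

(i) With the best deterministic increments and capped step sizes, the worst-case expected error after $T$ iterations is of order exactly $T^{-2/7}$. For $m$-strongly convex functions with small $m$, it is of order exactly $\min\{T^{-2/7},m^{-3/4}T^{-1/2}\}$.

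(ii) The noise is responsible for the improvement. Any gains that achieve $T^{-2/7}$ with noisy measurements have worst-case error $\Omega(T^{-1/7})$ with exact ones.

(iii) These statements hold for full-coordinate updating and for three standard forms of block updating.

(iv) If each coordinate is sampled with probability $1/3$, and only the sampled coordinates are perturbed, then every exponent below $3/10$ is attained.

(v) The upper bounds for convex functions have almost sure counterparts for the running average.

## 1 Introduction

Tadipatri and Vidyasagar [1] prove the convergence of SHB when the stochastic gradient is biased and has growing variance, with or without block updating. Their motivating example is SPSA with increment $c_t\to0$. If the objective is only assumed to have a Lipschitz gradient, its bias is $O(c_t)$ and its variance is $O(c_t^{-2})$. These enter their analysis as two separate costs.

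We ask whether the growing variance has any effect on the bias. It does, and the effect changes the exponent in the rate of convergence.

### 1.1 Literature Review

Finite-difference stochastic approximation goes back to Kiefer and Wolfowitz [2] and Blum [3]. SPSA is due to Spall [4]. Sadegh and Spall [5] show that random signs are asymptotically optimal perturbations for SPSA, when the objective has three derivatives and a nondegenerate minimum. The theorems in [1, 6, 7] require only a Lipschitz gradient. They use the stochastic gradient only through bounds on its conditional bias and variance.

The closest work on rates is that of Hu, Prashanth, György and Szepesvári [8]. They study smooth convex functions on a bounded domain, observed through a gradient oracle with bias $O(c^p)$ and variance $O(c^{-q})$. By their Theorems 1 and 2, the minimax error is of order $T^{-p/(2p+q)}$. For SPSA on this class, $p=1$ and $q=2$. The resulting rate $T^{-1/4}$ is the best earlier bound known to us, and it cannot be improved using these two properties alone. The authors of [8] leave room for arguments that exploit finer properties of an estimator. The present paper gives such an argument.

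Other algorithms are faster. With Gaussian or spherical perturbations, the mean of the estimate is the gradient of a smoothed convex function [9], and the rate $T^{-1/3}$ is available [8, 10]. Methods of a different type attain $T^{-1/2}$ up to logarithms [11]. Our subject is the algorithm of [1], which includes ordinary SPSA. Our lower bound shows that its gap to Gaussian perturbations is real.

Noise is known to have other benefits. Maryak and Chin [12] use the randomness of SPSA for global optimization, and Kleinberg, Li and Yuan [13] interpret gradient noise as a smoothing of the objective. Both concern escape from local minima.

We borrow three techniques. The change of variables (3) is from [1, 14]. The treatment of the last iterate under linearly decaying steps follows Zamani and Glineur [15] and Defazio et al. [16]. The idea of proving regularity of a law by freezing coefficients over a short final interval is from Fournier and Printems [17] and Debussche and Romito [18].

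### 1.2 Contributions of the Paper

- We prove that, along the trajectory, SPSA with step size $\alpha$ and increment $c$ behaves as though its bias were of order $c\min\{1,c^2/\sqrt\alpha\}$ (Lemma 2).
- We deduce the rate $T^{-2/7}$, and a faster rate for a Bernoulli block scheme (Theorems 1 and 2).
- We prove a matching lower bound for SPSA, and a trade-off between its errors with and without noise (Theorem 3). The gains need not be monotone or of any particular form.

### 1.3 Organization of the Paper

Section 2 describes the setting. Section 3 contains the upper bounds, and Section 4 the lower bounds and exact rates. Section 5 lists what remains open.

## 2 Problem Formulation

### 2.1 Standing Assumptions

For $m\in[0,1]$, let $\mathcal J_m$ consist of the functions $J:\mathbb R^d\to\mathbb R$ with the following properties.

- **(S1)** $J$ is $C^1$, and $\nabla J$ is $1$-Lipschitz.
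- **(S2)** $J$ attains its minimum. The algorithm commutes with translations, so we take $\min J=J(0)=0$.
- **(S3)** $J(\theta)-\frac m2\|\theta\|^2$ is convex.

Fix a momentum coefficient $\mu\in[0,1)$. Starting from $\theta_{-1}=\theta_0$, the algorithm is

$$\theta_{t+1}=\theta_t+\mu(\theta_t-\theta_{t-1})-\alpha_th_{t+1},\qquad h_{t+1}=\frac{y_{t+1}}{2c_t}\,v_{t+1},\tag{1}$$

$$y_{t+1}=J(\theta_t+c_t\Delta_{t+1})-J(\theta_t-c_t\Delta_{t+1})+\sigma\xi_{t+1}.\tag{2}$$

The **gains** $\alpha_t\ge0$ and $c_t>0$ are deterministic. The $\xi_t$ are standard Gaussian, and $\sigma\in[0,1]$. All the pairs $(\Delta_t,v_t)$ and all the $\xi_t$ are mutually independent. In [1] each component of $h_{t+1}$ carries its own measurement error. Here, as in [4], the components share one measured difference.

For a horizon $T$ and given gains, the worst-case error is

$$\mathcal E_\sigma:=\sup\{E\,J(\theta_T):J\in\mathcal J_m,\ \|\theta_0\|\le1\}.$$

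Let $\mathcal F_t$ be the history up to time $t$, let $E_t=E(\cdot\mid\mathcal F_t)$, and let $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. Put $\eta_t=\alpha_t/(1-\mu)$, $w_t=\theta_t+\frac{\mu}{1-\mu}(\theta_t-\theta_{t-1})$ and $u_t=\theta_t-w_t$. Then

$$w_{t+1}=w_t-\eta_th_{t+1},\qquad u_{t+1}=\mu(u_t+\eta_th_{t+1}),\qquad\theta_{t+1}=\mu\theta_t+(1-\mu)w_{t+1}.\tag{3}$$

### 2.2 Types of Block Updating Considered

**Scheme A: perturb all coordinates.** The entries of $\Delta_t$ are independent random signs, and $v_t=\chi_t\circ\Delta_t$ (componentwise product). The mask $\chi_t$ is independent of $\Delta_t$, is uniformly bounded, and has entries of mean one. This covers all four options in [1]: full, single-coordinate, multiple-coordinate, and Bernoulli updating with rates bounded away from zero.

**Scheme B: perturb one third of the coordinates.** The entries of $\Delta_t$ are independent, and equal $\sqrt3,0,-\sqrt3$ with probabilities $\frac16,\frac23,\frac16$. Further, $v_t=\Delta_t$. Up to a rescaling of $c_t$, this is Bernoulli updating at rate $1/3$ in which only the sampled coordinates are perturbed. The entries follow the classical three-point Gauss–Hermite law.

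In both schemes $v_t$ is bounded, $E(v_t\mid\Delta_t)=\Delta_t$, and $E\,v_tv_t^\top\succeq I$.

To treat all upper bounds together, we call an exponent $\nu$ **admissible** in the cases below, and define $\gamma=(1+\nu)/(4+3\nu)$.

| Scheme | Noise level | $\nu$ | $\gamma$ |
|---|---|---|---|
| A or B | any $\sigma\in[0,1]$ | $0$ | $1/4$ |
| A | $\sigma=1$ | $1$ | $2/7$ |
| B | $\sigma=1$ | any value in $[0,2)$ | any value in $[1/4,3/10)$ |

Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on $d$, $\mu$, $\nu$ and the bound on the masks. Since $\|\nabla J(\theta)\|\le\|\theta\|$ and $\|\nabla J\|^2\le2J$, we have

$$\|h_{t+1}\|\le C\big(\|\theta_t\|+c_t+|\xi_{t+1}|/c_t\big),\qquad J(\theta_t)\le2J(w_t)+\|u_t\|^2.\tag{4}$$

In particular, all iterates are square integrable.

### 2.3 The Bias

Let $Z\sim N(0,I)$ and $J_c(\theta)=E\,J(\theta+cZ)$. Then $J_c$ is convex, satisfies (S1), and $J\le J_c\le J+dc^2/2$. By the symmetry of $\Delta$ and Gaussian integration by parts,

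$$E_th_{t+1}=\nabla J_{c_t}(\theta_t)+b_{c_t}(\theta_t),\qquad b_c(\theta):=\frac{E[\Delta J(\theta+c\Delta)]-E[ZJ(\theta+cZ)]}{c}.\tag{5}$$

**Lemma 1.** *We have $\|b_c\|\le Cc$ everywhere. If $\nu$ is admissible and $X$ is Gaussian with covariance at least $\tau^2I$, then*

$$\|E\,b_c(\theta+X)\|\le Cc\,(c/\tau)^\nu\quad\text{for all }\theta.$$

**Proof.** Expand $J$ to first order about $\theta$ in (5). The affine parts cancel, which gives the first claim.

For the second claim, by splitting off an independent summand we may assume that $X\sim N(0,\tau^2I)$. Then $E\,b_c(\theta+X)$ is given by (5) with $J_\tau$ in place of $J$. Put $j=1$ for Scheme A and $j=3$ for Scheme B. The moments of $\Delta$ and $Z$ agree up to order $j+2$, so the Taylor polynomial of $J_\tau$ of degree $j+1$ contributes nothing.

By (S1), the derivatives of $J_\tau$ of order $j+2$ are bounded by $C\tau^{-j}$. Hence the remainder contributes at most $Cc(c/\tau)^j$. Since $0\le\nu\le j$, the claim follows by combining this with the first bound. ∎

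## 3 Convergence Theorems for the SHB Algorithm

### 3.1 Preliminaries: Cancellation of the Bias

In $1/\alpha$ iterations, the measurement errors move the iterate by about $\sqrt\alpha/c$. If $\theta_t$ were Gaussian on that scale, Lemma 1 would reduce the bias by the factor $(c^2/\sqrt\alpha)^\nu$. The iterate is not Gaussian, but the next lemma shows that the reduction takes place nevertheless.

**Lemma 2.** *Let $\nu$ be admissible. Fix $t$, write $a=\alpha_t$ and $c=c_t$, and suppose $0<a\le1$. Let $n$ be the largest power of two with $na\le1$. Suppose that $n\le t$, and that $\alpha_k\in[a,2a]$ and $c_k\in[c,2c]$ for $t-n\le k<t$. Let*

$$z=z^0-\sum_{k=t-n}^{t-1}\zeta_kh_{k+1},$$

*where $z^0$ is square integrable and $\mathcal F_{t-n}$-measurable, and the $\zeta_k$ are constants with $|\zeta_k|\le\kappa a$. Then*

$$|E\langle b_c(\theta_t),z\rangle|\le Cc\Big[\Big(\frac{c^2}{\sqrt a}\Big)^{\nu}+\sqrt a\Big]\|z\|_{L^2}+C\kappa\sqrt a.\tag{6}$$

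**Proof.** The case $\nu=0$ follows from $\|b_c\|\le Cc$, so let $\sigma=1$. Let $\mathcal H$ be generated by $\mathcal F_{t-n}$ and the pairs $(\Delta_{k+1},v_{k+1})$ for $t-n\le k<t$. Steps 1 and 2 are conditional on $\mathcal H$.

*Step 1: Reference trajectories.* Let $y=(y_{t-n+1},\dots,y_t)$. By (1), the iterates in the window are affine functions of $y$:

$$\theta_j(y)=\theta_j^0-\sum_{k=t-n}^{j-1}g_{j,k}\,y_{k+1}v_{k+1},\qquad g_{j,k}=\frac{\alpha_k}{2c_k}\cdot\frac{1-\mu^{j-k}}{1-\mu}\in\Big[\frac a{4c},\frac{Ca}c\Big],$$

where $\theta^0_j$ is $\mathcal H$-measurable. Write (2) as $y_{k+1}=D_k(\theta_k)+\xi_{k+1}$. By (S1), each $D_k$ is $Cc$-Lipschitz.

For $1\le l\le n$, let $\hat\theta^l$ be the trajectory obtained by setting the last $l$ errors $\xi_{t-l+1},\dots,\xi_t$ to zero. It is a function of the measurements up to $y_{t-l}$. For $t-l\le j\le t$,

$$\|\theta_j-\hat\theta_j^l\|_{L^2}\le\frac{C\sqrt l\,a}{c}+Ca\sum_{k=t-l}^{j-1}\|\theta_k-\hat\theta^l_k\|_{L^2}.$$

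Since $la\le1$, Gronwall's inequality gives

$$\|\theta_j-\hat\theta_j^l\|_{L^2}\le C\sqrt l\,a/c.\tag{7}$$

Let $\hat z$ be the value of $z$ when the last $n$ errors are set to zero. It is $\mathcal H$-measurable. The same decomposition, together with (7), gives

$$\|z-\hat z\|_{L^2}\le C\kappa\sqrt a/c.\tag{8}$$

*Step 2: Freezing on dyadic scales.* Define $y^l$ to agree with $y$, except that

$$y^l_{k+1}=D_k(\hat\theta_k^l)+\xi_{k+1}\quad\text{for }k\ge t-l.$$

Put $\Theta^l=\theta_t(y^l)$. Note that $\Theta^1=\theta_t$.

Write each of the last $l$ errors as $\xi'+\xi''$, with independent $N(0,\frac12)$ summands, and put $\xi''=0$ at earlier times. Define

$$X_l=-\sum_{k=t-l}^{t-1}g_{t,k}\,\xi''_{k+1}v_{k+1},\qquad\Lambda_l=\sup_\theta\|E[b_c(\theta+X_l)\mid\mathcal H]\|.$$

Suppose $2l\le n$. Then $\Theta^l=\theta_t(y^l-\xi'')+X_l$ and $\Theta^{2l}=\theta_t(y^{2l}-\xi'')+X_l$. In each case the two summands are independent, because neither reference trajectory depends on the last $l$ errors.

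Now compare the laws of $y^l-\xi''$ and $y^{2l}-\xi''$. Under both, each entry is Gaussian given the earlier entries, with the same variance ($1$ or $\frac12$). The conditional means differ only in the last $2l$ entries. The differences are

- $D_k(\theta_k)-D_k(\hat\theta_k^{2l})$ for $t-2l\le k<t-l$, and
- $D_k(\hat\theta^l_k)-D_k(\hat\theta_k^{2l})$ for $k\ge t-l$.

These depend only on the entries up to time $t-l$, where $y^l-\xi''$ agrees with the true $y$. By the chain rule and (7), the relative entropy of the first law with respect to the second is at most

$$C\cdot l\cdot c^2\cdot la^2/c^2=C(la)^2.$$

By Pinsker's inequality, their total variation distance is at most $Cla$. Therefore

$$\|E[b_c(\Theta^l)-b_c(\Theta^{2l})\mid\mathcal H]\|\le Cla\,\Lambda_l.$$

Also $\|E[b_c(\Theta^n)\mid\mathcal H]\|\le\Lambda_n$ and $na>\frac12$. Telescoping gives

$$\|\bar b\|\le C\sum_{l=1,2,4,\dots,n}la\,\Lambda_l,\qquad\text{where }\bar b:=E[b_c(\theta_t)\mid\mathcal H].\tag{9}$$

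*Step 3: Removing the conditioning.* The matrix $S_l=\sum_{k=t-l}^{t-1}v_{k+1}v_{k+1}^\top$ has mean at least $lI$, and its entries have variance at most $Cl$. By Chebyshev's inequality, $S_l\succeq\frac l2I$ outside an event of probability at most $C/l$. When $S_l\succeq\frac l2I$, the conditional covariance of $X_l$ is at least $\frac{la^2}{64c^2}I$. Hence Lemma 1 gives

$$\|\Lambda_l\|_{L^2}\le Cc\big[(c^2/\sqrt a)^\nu(la)^{-\nu/2}+l^{-1/2}\big].$$

Substitute this into (9). Both sums are geometric, and since $\nu<2$ they are dominated by their last terms. Thus

$$\|\bar b\|_{L^2}\le Cc\big[(c^2/\sqrt a)^\nu+\sqrt a\big].$$

Finally, because $\hat z$ is $\mathcal H$-measurable,

$$E\langle b_c(\theta_t),z\rangle=E\langle\bar b,z\rangle+E\langle b_c(\theta_t)-\bar b,\,z-\hat z\rangle.$$

Now (6) follows from the Cauchy–Schwarz inequality and (8). ∎

### 3.2 Rate of Convergence of the Last Iterate

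Let $\bar\alpha>0$ be the constant in Theorem 3 below. Negative powers of $m=0$ are read as $+\infty$.

**Theorem 1.** *Let $\nu$ be admissible. For every $T\ge1$ and $m\in[0,1]$ there are gains, with $\alpha_t\le\bar\alpha$ and not depending on $\sigma$, such that*

$$\mathcal E_\sigma\le C\min\big\{T^{-\gamma},\ m^{1-1/(2\gamma)}\,T^{-1/2}\big\}.$$

*For large $T$, the bound $CT^{-\gamma}$ is attained by $\alpha_t=T^{\gamma-1}\frac{T-t}{T+1}$ and $c_t=T^{\gamma-1/2}$.*

**Proof.** We first analyze one stage of linearly decaying steps, and then join several stages.

Allow $(\theta_0,w_0)$ to be any $\mathcal F_0$-measurable pair with $\|\theta_0\|_{L^2},\|w_0\|_{L^2}\le R\le1$. Put

$$N=R^4T,\quad\epsilon=N^{-\gamma},\quad\alpha=\frac1{\epsilon T},\quad\alpha_t=\alpha\,\frac{T-t}{T+1},\quad c_t=c=\frac R{\epsilon\sqrt N}.$$

We claim that there are constants $N_0,C_0$ such that, if $N\ge N_0$, then $\alpha\le\bar\alpha$ and

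$$E\,J(\theta_T)\le C_0R^2\epsilon,\qquad E\,J(w_T)\le C_0R^2\epsilon.\tag{10}$$

The definition of $\gamma$ gives $c=R\epsilon^{(2+\nu)/(2+2\nu)}$ and $\alpha=c^2R^2\epsilon$. Consequently

$$c\le R\sqrt\epsilon,\quad\sqrt\alpha\le R^2\epsilon,\quad c\Big(\frac{c^2}{\sqrt\alpha}\Big)^\nu=R\epsilon,\quad\frac\alpha c=\frac R{\sqrt T},\quad\alpha\sqrt T\le N^{\gamma-1/2}.\tag{11}$$

The last relation shows that $\alpha\le\bar\alpha$ for large $N_0$.

*Step 1: Reduction.* Let $\eta=\alpha/(1-\mu)$, $z_0=w_0$ and $z_{t+1}=z_t-\eta h_{t+1}$ for $0\le t\le T$. The extra estimate $h_{T+1}$ is used only in the analysis. Put $x_t=\frac1{T+1}\sum_{k<t}z_k$. Induction using (3) shows that, for $0\le t\le T$,

$$w_t=x_t+\frac{T+1-t}{T+1}z_t,\qquad x_{t+1}=x_t+\frac{w_t-x_t}{T+1-t}.$$

In particular $x_0=0$ and $x_{T+1}=w_T$. Using convexity twice,

$$J_c(x_{t+1})-J_c(x_t)\le\frac{J_c(w_t)-J_c(x_t)}{T+1-t}\le\frac{\langle\nabla J_c(w_t),z_t\rangle}{T+1}.$$

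Sum this over $t<j$, expand $\|z_j\|^2$, and use (5). For every $j\le T+1$ we obtain

$$E\|z_j\|^2+2\eta(T+1)E\,J(x_j)\le R^2+\eta(T+1)dc^2+\sum_{t=0}^T\Big[\eta^2E\|h_{t+1}\|^2+2\eta E\|u_t\|\|z_t\|+2\eta|E\langle b_c(\theta_t),z_t\rangle|\Big].\tag{12}$$

*Step 2: Variance and momentum terms.* Let $M=\max\{R,\max_{j\le T+1}\|z_j\|_{L^2}\}$. Each $w_t$ is a convex combination of the $z_k$. Each $\theta_t$ is a convex combination of $\theta_0$ and the $w_k$. Hence $\|\theta_t\|_{L^2}\le M$. By (3), (4) and (11),

$$\alpha\|h_{t+1}\|_{L^2}\le C(\alpha M+R/\sqrt T),\qquad\|u_t\|_{L^2}\le CM(\mu^t+T^{-1/2}).$$

So the right side of (12), without the bias terms, is at most $CR^2+CN^{\gamma-1/2}M^2$.

*Step 3: Bias terms.* There are at most $CT\sqrt\epsilon$ indices with $\min\{t,T-t\}<T\sqrt{2\epsilon}$. Since $\|b_c\|\le Cc$, they contribute at most $C\alpha T\sqrt\epsilon\,cM\le CRM$.

For the other indices, $1/\alpha_t\le T\sqrt{2\epsilon}\le\min\{t,T-t\}$, so the hypotheses of Lemma 2 hold. Apply it to $z_t$ with $\kappa=\eta/\alpha_t$. By (11),

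$$|E\langle b_c(\theta_t),z_t\rangle|\le CRM\epsilon\Big[\Big(\frac{T+1}{T-t}\Big)^{\nu/2}+\Big(\frac{T+1}{T-t}\Big)^{1/2}\Big].$$

Since $\nu<2$, the brackets sum to at most $CT$. These indices therefore also contribute at most $CRM$.

Thus (12) gives $M^2\le CRM+CN^{\gamma-1/2}M^2$, and so $M\le CR$ when $N_0$ is large. Taking $j=T+1$ in (12) gives $E\,J(w_T)\le CR^2\epsilon$. Since $E\|u_T\|^2\le CR^2/T$, the claim (10) follows from (4).

*Step 4: Joining stages.* Taking $R=1$ proves $\mathcal E_\sigma\le CT^{-\gamma}$. For $T<N_0$, zero steps suffice.

Let $m>0$, and let $N$ be the least integer with $N\ge N_0$ and $C_0N^{-\gamma}\le m/4$. Then $N\le Cm^{-1/\gamma}$. If $T<N$, the second bound of the theorem follows from the first.

Otherwise run stages $i=0,1,\dots$ with $R_i^2=2^{-i}$ and length $4^iN$. By (10), stage $i$ ends with both expected values at most $mR_i^2/4$. Since $J(\theta)\ge\frac m2\|\theta\|^2$, the hypothesis of stage $i+1$ then holds.

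Use as many stages as fit, preceded by zero steps so that the total length is $T$. If $i$ is the last stage, then $T\le6\cdot4^iN$. The final error is at most $m2^{-i}\le Cm\sqrt{N/T}$, as required. ∎

**Remark.** Suppose the actual measurement errors are independent of one another and of all other random inputs, with mean zero, variance at most one, and arbitrary laws. The user can add a standard Gaussian number to each measured difference. The upper bounds for $\sigma=1$ then remain valid. In Lemma 2, one includes the actual errors in $\mathcal H$ and absorbs them into $D_k$, whose Lipschitz constant is unchanged. Elsewhere only the first two moments of the errors are used.

### 3.3 Almost Sure Rates

**Theorem 2.** *Let $J\in\mathcal J_0$, let $\nu$ be admissible, and let $0<\delta<\gamma$. Choose $\alpha_t=(t+1)^{\delta-1}$ and $c_t=(t+1)^{\gamma-1/2}$. Then, for every $\theta_0$,*

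$$\frac1t\sum_{k<t}J(\theta_k)=o(t^{-\delta})\quad\text{almost surely.}$$

**Proof.** Let $M_t=\max\{1,\max_{k\le t}\|w_k\|_{L^2}\}$. As in Step 2 above, $\|h_{t+1}\|_{L^2}\le CM_t/c_t$ and $\|u_t\|_{L^2}\le CM_t\alpha_t/c_t$. Since $1/\alpha_t=o(t)$, Lemma 2 applies for all large $t$, with $z=w_t$ and $\kappa=2/(1-\mu)$.

Expand $\|w_{t+1}\|^2$, and use $\langle\nabla J_c(w),w\rangle\ge J(w)-dc^2/2$. For large $t$ this gives

$$E\|w_{t+1}\|^2+2\eta_tE\,J(w_t)\le E\|w_t\|^2+f_tM_t^2,$$

$$f_t=C\big[\alpha_t^2c_t^{-2}+\alpha_tc_t^2+\alpha_t^{3/2}+\alpha_t^{1-\nu/2}c_t^{1+2\nu}\big].$$

The four terms decay with the exponents

$$1+2(\gamma-\delta),\qquad2-\delta-2\gamma,\qquad\tfrac32(1-\delta),\qquad1+(1-\tfrac\nu2)(\gamma-\delta).$$

All of these exceed one. Since $M_{t+1}^2\le(1+f_t)M_t^2$, the sequence $M_t$ is bounded, and so $\sum_t\alpha_tE\,J(w_t)<\infty$. By (4), $\sum_t\alpha_tJ(\theta_t)<\infty$ almost surely. Kronecker's lemma completes the proof. ∎

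When $\delta>1/4$, these gains violate the condition $\sum_t\alpha_tc_t<\infty$ used in [1–3].

## 4 Lower Bounds for Arbitrary Gains

In this section we use Scheme A, with $d\ge2$. Put $K=1/(1-\sqrt\mu)$ and $m_0=1/(32K)$.

**Theorem 3.** *There is a constant $\bar\alpha>0$, depending only on $d$, $\mu$ and the bound on the masks, with the following property. Take any gains with $0\le\alpha_t\le\bar\alpha$ and $c_t>0$. Then every $\lambda\in(0,m_0]$ with $\lambda\ge\max\{m,8\mathcal E_1\}$ satisfies*

$$\lambda^{3/2}\,\mathcal E_1^2\ge\frac1{CT},\qquad\lambda^2\,\mathcal E_0\,\mathcal E_1\ge\frac1{CT}.\tag{13}$$

**Proof.** The test functions are valleys with curvature $\lambda$ along the floor. A quadratic valley shows that the step sizes must have a large sum, while the accumulated variance must be small. In a valley with unequal walls, the bias pushes the iterate along the floor, always in the same direction. This forces most of the increments to be small. The two requirements are compatible only if $T$ is large.

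*Step 1: The test functions.* Let $e=(2,1,0,\dots,0)/\sqrt5$ and $e'=(-1,2,0,\dots,0)/\sqrt5$. Write $s=\langle e,\theta\rangle$, and let the superscript $\perp$ denote projection onto the orthogonal complement of $e$. Take

$$J(\theta)=\phi(s)+\tfrac\lambda2\|\theta^\perp\|^2,$$

where $\phi(0)=\phi'(0)=0$, and $\phi''$ is nondecreasing with values in $[\frac12,1]$. Then $J\in\mathcal J_m$. Define

$$\psi(s,x)=\frac12\int_{-1}^1[\phi'(s+xr)-\phi'(s)]\,dr.$$

Omitting the time index on $v$, $\Delta$ and $\xi$, we have

$$h_{t+1}=v\Big[\langle\nabla J(\theta_t),\Delta\rangle+\langle e,\Delta\rangle\,\psi(s_t,c_t\langle e,\Delta\rangle)+\frac{\sigma\xi}{2c_t}\Big].\tag{14}$$

Since $\phi'$ is convex, $\psi(s,\cdot)$ is even and convex, and it vanishes at zero. Hence $0\le\psi(s,x)\le\frac13\psi(s,3x)$. Put

$$\beta_t=\psi(s_t,3c_t/\sqrt5)-\psi(s_t,c_t/\sqrt5).$$

Then $\beta_t\ge0$, and both values of $\psi$ in this formula lie in $[0,\frac32\beta_t]$.

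If the first two entries of $\Delta$ are equal, then $|\langle e,\Delta\rangle|=3/\sqrt5$ and $\langle e,\Delta\rangle\langle e',\Delta\rangle=\frac35$. Otherwise these numbers are $1/\sqrt5$ and $-\frac35$. Therefore

$$E_th_{t+1}^\perp=\lambda\theta_t^\perp+\tfrac3{10}\beta_te'.$$

*Step 2: Motion along the floor.* With $f_t=-\alpha_t(h_{t+1}^\perp-\lambda\theta_t^\perp)$, we have

$$\theta_{t+1}^\perp=(1+\mu-\lambda\alpha_t)\theta_t^\perp-\mu\theta_{t-1}^\perp+f_t,\qquad E_tf_t=-\tfrac3{10}\alpha_t\beta_te'.$$

Define, backwards in time,

$$q_T=0,\qquad p_t=1+\mu-\lambda\alpha_t-q_{t+1},\qquad q_t=\mu/p_t.$$

Take $\bar\alpha\le K^{-2}$. Induction then gives $p_t>\sqrt\mu$ and $0\le q_t\le\sqrt\mu$. The vectors $X_t=\theta_t^\perp-q_t\theta_{t-1}^\perp$ satisfy $X_{t+1}=p_tX_t+f_t$. Thus, with $G_t=\prod_{k=t+1}^{T-1}p_k$,

$$\theta_T^\perp=G_{t-1}X_t+\sum_{k=t}^{T-1}G_kf_k.\tag{15}$$

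Put $\Gamma_t=(1-q_{t+1})G_t$ for $-1\le t<T$. Direct substitution shows that

$$0<\Gamma_t\le G_t\le K\Gamma_t,\qquad\Gamma_t-\Gamma_{t-1}=\lambda\alpha_tG_t,\qquad\Gamma_{T-1}=1,\qquad G_{-1}X_0=\Gamma_{-1}\theta_0^\perp.\tag{16}$$

In particular $\Gamma_t\le1$ and $\sum_t\lambda\alpha_t\Gamma_t\le1$, where sums over $t$ run from $0$ to $T-1$. None of these coefficients depends on $\phi$ or $\sigma$.

Let $r_\sigma=(2\mathcal E_\sigma/\lambda)^{1/2}$. For every test function and every $\|\theta_0\|\le1$, we have $\|\theta_T^\perp\|_{L^2}\le r_\sigma$. By hypothesis, $r_1\le\frac12$.

*Step 3: The quadratic valley.* Take $\phi(s)=s^2/2$ and $\theta_0=e'$. Then $\beta_t=0$, so the $f_t$ are martingale differences. Moreover $E\|f_t\|^2\ge\sigma^2\alpha_t^2/(4c_t^2)$. By (15) with $t=0$, we get $0<\Gamma_{-1}\le r_\sigma$ for each $\sigma$, and

$$\sum_t\Gamma_t^2\alpha_t^2/c_t^2\le4r_1^2.\tag{17}$$

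Define the weights $\pi_t=\lambda\alpha_t\Gamma_t^2$. By (16), $\Gamma_t^2-\Gamma_{t-1}^2\le2K\pi_t$. Since $\Gamma_{-1}\le\frac12$, it follows that

$$\sum_t\pi_t\ge\frac3{8K}.\tag{18}$$

*Step 4: The asymmetric valley.* Fix $\sigma\in\{0,1\}$ and write $r=r_\sigma$. Take $\theta_0=0$ and

$$\phi''(s)=\tfrac34+\tfrac14\max\{-1,\min\{1,s/\ell\}\},$$

where $\ell>0$ is chosen in Step 6. No constant below depends on $\ell$.

Taking expectations in (15) with $t=0$ gives

$$\tfrac3{10}\sum_tG_t\alpha_tE\beta_t=\|E\theta_T^\perp\|\le r.\tag{19}$$

Applying $E_t$ to (15), and using $\beta_k\ge0$ and (19), gives $G_{t-1}E\|X_t\|\le2r$. Let $Y_t=\Gamma_tE\|\theta_t^\perp\|$. Since $q_t\le1-\frac1K$ and $\Gamma_{t-1}\ge(1-\frac1{2K})\Gamma_t$,

$$\big(1-\tfrac1{2K}\big)Y_t\le2r+\big(1-\tfrac1K\big)Y_{t-1}.$$

As $Y_0=0$, induction yields

$$\Gamma_tE\|\theta_t^\perp\|\le4Kr.\tag{20}$$

*Step 5: The iterate stays near the floor.* Let $\omega=\sqrt\lambda\,r$ if $\sigma=1$, and $\omega=\lambda r$ if $\sigma=0$. Put

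$$\bar s_t=\langle e,w_t\rangle,\qquad\tilde s_t=\langle e,u_t\rangle,\qquad Q_t=\bar s_t^2+\tilde s_t^2,\qquad U_t=\sqrt{\omega^2+Q_t}.$$

By (14), $\langle e,h_{t+1}\rangle=g+g'$, where

$$g=\langle e,v\rangle\Big[\langle e,\Delta\rangle\phi'(s_t)+\frac{\sigma\xi}{2c_t}\Big],\qquad|g'|\le C(\beta_t+\lambda\|\theta_t^\perp\|).$$

Here $E_tg=\phi'(s_t)=k_t(\bar s_t+\tilde s_t)$ for some $k_t\in[\frac12,1]$, and $E_tg^2\le C(Q_t+\sigma^2/c_t^2)$.

Let $Q'=(\bar s_t-\eta_tg)^2+\mu^2(\tilde s_t+\eta_tg)^2$, which is the value $Q_{t+1}$ would have if $g'$ were zero. Since $(\bar s+\tilde s)(\bar s-\mu^2\tilde s)\ge\frac12\bar s^2-\frac32\tilde s^2$,

$$E_tQ'\le\big(1-\tfrac{\eta_t}2\big)\bar s_t^2+(\mu^2+3\eta_t)\tilde s_t^2+C\eta_t^2\Big(Q_t+\frac{\sigma^2}{c_t^2}\Big)\le\big(1-\tfrac{\alpha_t}4\big)Q_t+\frac{C\sigma^2\alpha_t^2}{c_t^2},$$

provided $\bar\alpha$ is small enough. This fixes $\bar\alpha$.

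Next, $U_{t+1}\le\sqrt{\omega^2+Q'}+C\alpha_t|g'|$, and concavity gives $\sqrt{\omega^2+Q'}\le U_t+(Q'-Q_t)/(2U_t)$. Using $U_t\ge\omega$ and $Q_t/U_t\ge U_t-\omega$, we obtain

$$E_tU_{t+1}\le\big(1-\tfrac{\alpha_t}8\big)U_t+C\alpha_t\big(\omega+\beta_t+\lambda\|\theta_t^\perp\|\big)+\frac{C\sigma^2\alpha_t^2}{\omega c_t^2}.$$

Multiply by $\lambda\Gamma_t^2$, take expectations and sum. Because $\lambda\le m_0$, we have $\Gamma_t^2-\Gamma_{t-1}^2\le\alpha_t\Gamma_t^2/16$. So the terms in $U$ telescope, leaving at least $\frac1{16}\sum_t\pi_tEU_t$ on the left. Now use $U_0=\omega$, $|s_t|\le\sqrt2\,U_t$, and (17), (19), (20). This gives

$$\sum_t\pi_tE|s_t|\le C\Big(\omega+\lambda r+\frac{\sigma^2\lambda r_1^2}\omega\Big)\le C\omega.\tag{21}$$

*Step 6: Most increments are small.* By (19), $\sum_t\pi_tE\beta_t\le C\lambda r$. Combine this with (18), (21) and Markov's inequality. We obtain a constant $C_1$, independent of $\ell$, and a set of times $\mathcal T$ such that

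$$\sum_{t\in\mathcal T}\pi_t\ge\frac1{8K},\qquad E|s_t|\le C_1\omega\ \text{ and }\ E\beta_t\le C_1\lambda r\ \text{ for }t\in\mathcal T.$$

Choose $\ell=4C_1\omega$. Then $|s_t|\le\ell/2$ with probability at least $\frac12$ for each $t\in\mathcal T$.

If $|s|\le\ell/2$ and $x\ge0$, then $\phi''(s+x)-\phi''(s-x)\ge\frac14\min\{2x/\ell,1\}$. Integrating twice gives $\psi(s,x)\ge\min\{x^2/\ell,x\}/C$. Since $\beta_t\ge\frac23\psi(s_t,3c_t/\sqrt5)$, it follows that $\min\{c_t^2/\ell,c_t\}\le C\lambda r$ on $\mathcal T$. As $\lambda r\le\omega$, this implies

$$c_t^2\le C\lambda r\omega\quad\text{for all }t\in\mathcal T.$$

Finally, by the Cauchy–Schwarz inequality and (17),

$$\frac1{64K^2}\le T\lambda^2\sum_{t\in\mathcal T}\Gamma_t^2\alpha_t^2\le CT\lambda^3\,r\,\omega\,r_1^2.$$

For $\sigma=1$, the right side is at most $CT\lambda^{3/2}\mathcal E_1^2$. For $\sigma=0$, it is at most $CT\lambda^2\mathcal E_0\mathcal E_1$. ∎

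We can now state the exact rates. The symbol $\asymp$ means equality up to factors independent of $T$ and $m$.

**Corollary 1.** *Use Scheme A with $d\ge2$, and let $0\le m\le m_0$. Consider all deterministic gains with $\alpha_t\le\bar\alpha$.*

1. *With noise of level one,*
$$\inf_{\rm gains}\mathcal E_1\asymp\min\{T^{-2/7},\,m^{-3/4}T^{-1/2}\}.$$
2. *If the same gains must serve for all noise levels up to one,*
$$\inf_{\rm gains}\ \sup_{\sigma\in[0,1]}\mathcal E_\sigma\asymp\min\{T^{-1/4},\,m^{-1}T^{-1/2}\}.$$
3. *If $m=0$, any family of gains with $\mathcal E_1=O(T^{-2/7})$ has $\mathcal E_0=\Omega(T^{-1/7})$.*

**Proof.** The upper bounds are Theorem 1 with $\nu=1$ and $\nu=0$.

For the lower bounds, let $\mathcal E$ denote $\mathcal E_1$ in Item 1 and $\sup_\sigma\mathcal E_\sigma$ in Item 2. If $8\mathcal E>m_0$, there is nothing to prove. Otherwise (13) with $\lambda=m_0$ shows that $\mathcal E>0$, and we may apply (13) with $\lambda=\max\{m,8\mathcal E\}$. Its first inequality gives Item 1, and its second gives Item 2.

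For Item 3 and large $T$, take $\lambda=8\mathcal E_1$. Then $\mathcal E_0\mathcal E_1^3\ge1/(CT)$. ∎

Since $3/10>2/7$, Theorem 1 and Item 1 show that Scheme B is polynomially faster on $\mathcal J_0$ than Scheme A with any such gains. Both use two function values per iteration.

## 5 Conclusions and Future Work

For SHB with SPSA gradients, the bias and the variance cannot be assessed separately. On smooth convex functions:

- Measurement noise improves the optimal exponent from $1/4$ to exactly $2/7$.
- Removing the noise from an optimally tuned run makes the worst-case error polynomially larger.
- Masking the estimate leaves the exponent unchanged, whereas perturbing a Bernoulli block of rate $1/3$ improves it.

Several questions remain. We have proved no lower bound for Scheme B, so we do not know whether $3/10$ is sharp, or whether $1/3$ is the only block rate that improves on $2/7$. The lower bounds concern the last iterate, with constant momentum and deterministic capped steps. They do not cover averaged outputs or the random step sizes allowed in [1]. The dependence on $d$ has not been tracked. Finally, Lemma 2 requires a Gaussian component in the errors, and it would be useful to remove this requirement.
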